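# Doubling Dimension, Roundness and the Sample Complexity of Learning from Quantum Examples

Claude

*Autonomous unpublished manuscript*

## Abstract

We study noise-free PAC learning from quantum examples when the domain distribution is known. In this model the sample complexity of a class depends only on its disagreement metric. Suppose this metric has doubling dimension $d$ and roundness at least $p$, meaning that its $p$th power is of negative type (which always holds for $p=1$). We prove that

$$O\left(\frac{1}{\epsilon}\left(d+\log\frac1\delta\right)^{1/p}\left(\log\frac1\delta\right)^{1-1/p}\right)$$

quantum examples suffice. For every $p$, every positive integer $d$, and all small $\epsilon$ and $\delta$, there is a class for which this is tight up to an absolute constant.

The method also applies to every class of halfspaces through the origin under a rotation-invariant distribution, where it replaces the doubling dimension by its square root. For the class of all such halfspaces in $\mathbf R^n$, we determine the quantum sample complexity up to a constant factor for small $\epsilon$ and $\delta$. At high enough accuracy, no class whose metric is locally an $n$-dimensional norm is easier by more than a constant factor.

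Finally, for finite classes, a prior-averaged function of the metric gives the optimal expected error within a factor of two. All of our bounds ignore running time.

*Key words:* PAC learning, quantum examples, doubling dimension, generalized roundness, negative type, halfspaces.

## 1. Introduction

For a class $F$ of classifiers and a distribution $D$ on their domain, let $\rho_D(f,g)$ be the probability that $f$ and $g$ disagree. Bshouty, Li and Long [9] related the cost of learning $F$ to the geometry of this metric. They showed that if $(F,\rho_D)$ has doubling dimension $d$, then error $\epsilon$ and confidence $1-\delta$ can be reached with

$$O\left(\frac{d+L}{\epsilon}\right),\qquad L=\ln\frac1\delta, \tag{1}$$

random examples. They raised the problem of proving lower bounds in similar terms. They also asked whether the crowding of classifiers, averaged over a prior, could be bounded by the VC-dimension.

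With ordinary examples there is a limit to what the metric can say, because isometric classes can have different sample complexities (see Section 6). This limit disappears for the quantum examples of Bshouty and Jackson [8]. The quantum examples of $f$ and $g$ have inner product $1-\rho_D(f,g)$, so the metric determines everything that a learner can find out about the target. This paper is about how the geometry of $\rho_D$ governs learning in that model.

We use one further invariant, Enflo's generalized roundness [12, 18]. A metric has roundness at least $p$ if its $p$th power is a squared Euclidean distance. Every $\rho_D$ has roundness at least 1. Our main result is that if $\rho_D$ has roundness at least $p$, then

$$O\left(\frac{(d+L)^{1/p}\,L^{1-1/p}}{\epsilon}\right) \tag{2}$$

quantum examples suffice, with a constant independent of $p$. For every $p$, every positive integer $d$, $\epsilon\le 1/18$ and $\delta\le1/100$, we give a class for which (2) is tight. The same class needs as many ordinary examples as (1).

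At $p=1$, the bound (2) is (1). If all distances in $F$ are equal, then $p$ can be arbitrarily large and the dependence on $d$ disappears. This is the phenomenon behind the Bernstein–Vazirani algorithm for parities [5]. It also covers the finite-field classes that are used in [9] to separate the doubling dimension from the VC-dimension.

Many classes have roundness exactly 1. Our proof, however, only needs $\rho_D$ to dominate a rounder metric, in a sense defined in Section 3. We show that this holds with $p=2$ for *every* class of halfspaces through the origin under a rotation-invariant distribution. For each such class in $\mathbf R^n$, at fixed confidence, the best coefficient of $1/\epsilon$ is $\Theta(d)$ with ordinary examples, and lies between $\Omega(\sqrt{d/\log n})$ and $O(\sqrt d)$ with quantum examples. For the class of all these halfspaces, and small $\epsilon$ and $\delta$, the quantum sample complexity is

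$$\Theta\left(\frac{\sqrt{nL}+L}{\epsilon}\right), \tag{3}$$

compared with Long's classical $\Theta((n+L)/\epsilon)$ [19, 20]. The lower bound in (3) holds, once $\epsilon$ is small enough, for every class whose metric is locally an $n$-dimensional norm.

In distribution-free learning, quantum examples save only a constant factor [1]. Savings under fixed distributions have mostly come from Fourier analysis of particular classes, such as parities [5] and juntas [2]. Closest to our application is the work of Krivcenko, Nguyen and de Wolf [15]. They use the Hermite transform to learn Gaussian halfspaces with $O(n^{1/4}/\sqrt\epsilon)$ queries to an example oracle, which is a stronger resource than copies of the example. In Section 5.3 we extend a bound of this form to classes with $p>1$ and prove a matching worst-case lower bound. We know of no earlier result that derives a polynomial quantum improvement of (1) from a general geometric condition.

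Our learner converts quantum examples into classical Gaussian observations of a Euclidean image of the target. The signal strength is random and heavy-tailed, so $m$ examples accumulate strength of order $m^p$. The conversion combines Schoenberg's representation of metric powers [22] with the Gram matrix criterion for transforming quantum states [11]. The learner then selects from a finite cover, as in [17, 9]. The exponent $1/p$ also appears in random partitions of $\ell_p^n$ for $p\le 2$ [10]. Expansion of a random walk on targets, which drives our lower bounds, was used for replicable learning in [16].

## 2. Preliminaries

### 2.1. Learning

A *classifier* is a measurable map from a domain $X$ to $\{0,1\}$. Fix a distribution $D$ on $X$, and write

$$\rho(f,g)=\rho_D(f,g)=\mathbf{Pr}_{x\sim D}[f(x)\ne g(x)].$$

Classifiers at distance zero are identified. The *quantum example* of $f$ is the unit vector

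$$\psi_f=\sum_x\sqrt{D(x)}\,|x,f(x)\rangle .$$

For a general domain, this means the function $x\mapsto|f(x)\rangle$ in $L_2(D;\mathbf C^2)$. In either case

$$\langle\psi_f^{\otimes m},\psi_g^{\otimes m}\rangle=(1-\rho(f,g))^m. \tag{4}$$

A *quantum learner* knows $F$ and $D$. It measures $\psi_f^{\otimes m}$ and outputs a classifier $h$, not necessarily in $F$. Let $m_Q(\epsilon,\delta)$ be the least $m$ for which some learner has $\mathbf{Pr}[\rho(f,h)>\epsilon]\le\delta$ for all $f\in F$. Define $m_C(\epsilon,\delta)$ in the same way for independent classical examples $(x,f(x))$. Measuring $\psi_f$ in the standard basis gives a classical example, so $m_Q\le m_C$.

Throughout, $0<\epsilon\le1$, $0<\delta\le1/100$ and $L=\ln(1/\delta)$. Hidden constants are absolute unless we say otherwise.

### 2.2. Doubling dimension and roundness

An *$r$-packing* is a set whose pairwise distances exceed $r$. A maximal $r$-packing of a set comes within $r$ of each of its members.

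Let $d_\epsilon$ be the least $d$ such that each ball of $F$ with radius greater than $\epsilon$ is covered by $2^d$ balls of half that radius. The *doubling dimension* is $d_0$. Note that $d_\epsilon\le d_0$.

**Lemma 1 (see [9, Lemma 2]).** *For $R\ge r$, an $r$-packing inside a ball of radius $R$ has at most $(4R/r)^{d_{r/2}}$ members.*

**Lemma 2 (from [9, Theorem 5]).** *$m_C(\epsilon,\delta)=O((d_{\epsilon/16}+L)/\epsilon)$.*

A *kernel* is a real symmetric function on $F\times F$. Products and powers of kernels are taken pointwise. We write $K\succeq K'$ if $K-K'$ is positive semidefinite. Products of positive semidefinite kernels are positive semidefinite.

A kernel $N$ with zero diagonal is of *negative type* if $\xi^TN\xi\le0$ for all finitely supported $\xi\in\mathbf R^F$ whose entries sum to zero. Equivalently [22],

$$N(f,g)=\|\Phi(f)-\Phi(g)\|^2$$

for some map $\Phi$ into a Hilbert space. The metric $\rho$ has *roundness at least $p$* if $\rho^p$ is of negative type.

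### 2.3. Measurements

We need two standard facts.

**Lemma 3.** *Suppose a measurement with finitely many outcomes gives distributions $P$ and $P'$ on unit vectors $\Psi$ and $\Psi'$. Then*

$$\sum_y\sqrt{P(y)P'(y)}\ge|\langle\Psi,\Psi'\rangle|,$$

*and the total variation distance between $P$ and $P'$ is at most $\sqrt{1-|\langle\Psi,\Psi'\rangle|^2}$.*

**Lemma 4 (see [11]).** *Let unit vectors $\Psi_f$ have Gram kernel $K$, and let vectors $\phi_f$ have Gram kernel $K'\preceq K$. There is a quantum operation that, given $\Psi_f$, reports success with probability $\|\phi_f\|^2$, and in that case leaves the state $\phi_f/\|\phi_f\|$.*

**Proof:** Since $K'\preceq K$, the map $\Psi_f\mapsto\phi_f$ extends to a linear contraction $V$. Use the Kraus operators $V$ and $(I-V^*V)^{1/2}$. □

## 3. The main upper bound

For $p\ge1$ and $0<\beta\le1$, say that $(F,D)$ is *$(p,\beta)$-round* if there is a kernel $\sigma$ such that

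- $\rho\le\sigma\le2\rho$,
- $\sigma^p$ is of negative type, and
- $1-(1-\rho)^2-\beta\sigma$ is of negative type.

The kernel $K=(1-\rho)^2$ in the last condition is the Gram kernel of a pair of examples. Let $\tau=1-2\rho$. This is the Gram kernel of the $\pm1$-valued versions of the classifiers, so it is positive semidefinite, and

$$K=\frac14+\frac\tau2+\frac{\tau^2}4\succeq\frac14, \tag{5}$$

where $1/4$ denotes the constant kernel. Also, $1-K-\rho=(1-\tau^2)/4$ is of negative type. Taking $\sigma=\rho$ therefore shows that *roundness at least $p$ implies $(p,1)$-roundness*.

For the rest of this section, suppose $(F,D)$ is $(p,\beta)$-round. Fix a real Hilbert space $H$ and a map $\Phi:F\to H$ with $\|\Phi(f)-\Phi(g)\|^2=\sigma(f,g)^p$. An *observation of $f$ with strength $s$* is the Gaussian process

$$Y(v)=\sqrt{8s}\,\langle\Phi(f),v\rangle+Z(v),\qquad v\in H,$$

where $Z$ is centered and $\mathbf E[Z(v)Z(v')]=\langle v,v'\rangle$. In finite dimension, this is $\sqrt{8s}\,\Phi(f)$ plus standard Gaussian noise. Strengths add: if independent observations $Y_i$ have strengths $s_i$ with sum $s$, then $\sum_i\sqrt{s_i/s}\,Y_i$ has strength $s$.

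Put $\alpha=1/p$. For $p>1$, define the measure

$$\Lambda(ds)=\frac{\alpha}{\Gamma(1-\alpha)}\,s^{-1-\alpha}\,ds$$

on $(0,\infty)$. Direct integration gives, for $x\ge0$ and $t>0$,

$$\int_0^\infty(1-e^{-sx})\,\Lambda(ds)=x^\alpha,\qquad 
\Lambda([t,\infty))=\frac{t^{-\alpha}}{\Gamma(1-\alpha)},\qquad
\int_0^1s\,\Lambda(ds)=\frac{\alpha}{\Gamma(2-\alpha)}\le2. \tag{6}$$

The next lemma is the only quantum step in the upper bound.

**Lemma 5.** *Suppose $p>1$. There is a measurement of $\psi_f^{\otimes2}$ that returns a number $S$ and an observation of $f$ with strength $S$. The law of $S$ does not depend on $f$. It equals $(\beta/25)\Lambda$ on $[1,\infty)$, and its remaining mass is at $0$.*

**Proof:** The kernels $e^{-s\sigma^p}$ are positive semidefinite; we exhibit Gram vectors for them below. Let

$$K'=\beta\int_1^\infty e^{-s\sigma^p}\,\Lambda(ds).$$

Its diagonal entries equal $\beta/\Gamma(1-\alpha)\le1$. We claim that $K\succeq K'/25$.

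Write $\|\xi\|_K^2=\xi^TK\xi$, and similarly for $K'$. If the entries of $\xi$ sum to zero, then the third condition in the definition of $(p,\beta)$-roundness, together with (6), gives

$$\|\xi\|_K^2\ge-\beta\,\xi^T\sigma\xi=\beta\int_0^\infty\xi^Te^{-s\sigma^p}\xi\;\Lambda(ds)\ge\|\xi\|_{K'}^2 .$$

Now let the entries of $\xi$ have an arbitrary sum $a$. Obtain $\xi'$ by subtracting $a$ from one entry. By (5), $|a|\le2\|\xi\|_K$. Hence

$$\|\xi\|_{K'}\le\|\xi'\|_{K'}+|a|\le\|\xi'\|_K+|a|\le\|\xi\|_K+2|a|\le5\|\xi\|_K,$$

which proves the claim.

Realize the process $Z$ on a probability space $(\Omega,P)$. With $\mu_f=\sqrt{8s}\,\Phi(f)$, define

$$\phi_f(s,\omega)=\exp\left(\tfrac12Z(\mu_f)(\omega)-\tfrac14\|\mu_f\|^2\right).$$

For each $s$,

$$\int\phi_f\phi_g\,dP=e^{-\|\mu_f-\mu_g\|^2/8}=e^{-s\sigma(f,g)^p}.$$

So, as vectors in $L_2([1,\infty)\times\Omega,\ (\beta/25)\Lambda\times P)$, the $\phi_f$ have Gram kernel $K'/25$.

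Apply Lemma 4. If the operation fails, return $S=0$. If it succeeds, measure $(s,\omega)$, and return $S=s$ and the process $Z$ evaluated at $\omega$.

On success, the outcome has density $\phi_f^2$ with respect to $(\beta/25)\Lambda\times P$. Since $\int\phi_f^2\,dP=1$, the law of $S$ is as stated. Given $s$, the density of $\omega$ is $\exp(Z(\mu_f)-\|\mu_f\|^2/2)$. This change of measure shifts the mean of $Z(v)$ to $\langle\mu_f,v\rangle$ and preserves the covariance, so the result is an observation with strength $s$. □

**Lemma 6.** *Let $d=d_{\epsilon/16}$ be finite. From an observation of $f$ with known strength*

$$s\ge s_*=20(d+L)/\epsilon^p,$$

*one can find a classifier within $\epsilon$ of $f$ with probability at least $1-\delta/2$.*

**Proof:** Let $G$ be a maximal $\epsilon/8$-packing of $F$. It is finite by Lemma 1. With $\mu_g=\sqrt{8s}\,\Phi(g)$, output a $g\in G$ that maximizes

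$$2Y(\mu_g)-\|\mu_g\|^2=\|\mu_f\|^2-\|\mu_f-\mu_g\|^2+2Z(\mu_g).$$

Choose $g_0\in G$ within $\epsilon/8$ of $f$, and consider any $g\in G$ with $\rho(f,g)>\epsilon$. Let $A=\|\mu_f-\mu_g\|$ and $B=\|\mu_f-\mu_{g_0}\|$. Then $A^2\ge8s\rho(f,g)^p$ and $B^2\le8s(\epsilon/4)^p$, so $B\le A/2$.

If $g$ is output, then $2Z(\mu_g-\mu_{g_0})\ge A^2-B^2$. Since $\|\mu_g-\mu_{g_0}\|\le A+B$, this has probability at most

$$e^{-(A-B)^2/8}\le e^{-A^2/32}\le e^{-s\rho(f,g)^p/4}.$$

By Lemma 1, at most $2^{(k+6)d}$ members of $G$ satisfy $2^k\epsilon<\rho(f,g)\le2^{k+1}\epsilon$. Using $(k+6)\ln2\le5\cdot2^k$, the probability of failure is at most

$$\sum_{k\ge0}2^{(k+6)d}e^{-5\cdot2^k(d+L)}\le\sum_{k\ge0}e^{-5\cdot2^kL}\le\delta/2 .\qquad\square$$

**Theorem 7.** *Suppose $(F,D)$ is $(p,\beta)$-round and $d=d_{\epsilon/16}$ is finite. Then*

$$m_Q(\epsilon,\delta)=O\left(\frac{(d+L)^{1/p}L^{1-1/p}}{\beta\epsilon}\right).$$

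*In particular, this holds with $\beta=1$ whenever $\rho_D$ has roundness at least $p$.*

**Proof:** Let $\lambda=L/s_*$, and note that $\lambda\le L/(d+L)$.

First suppose $\lambda^{1-\alpha}>1/4$, which includes the case $p=1$. Then $((d+L)/L)^{1-\alpha}<4$, that is,

$$d+L<4(d+L)^\alpha L^{1-\alpha},$$

and Lemma 2 gives the result.

Otherwise $p>1$. Apply Lemma 5 to $k=\lceil150L/(\beta\lambda^\alpha)\rceil$ pairs of examples, obtaining independent strengths $S_1,\dots,S_k$. By (6),

$$\mathbf E[1-e^{-\lambda S_i}]=\frac\beta{25}\int_1^\infty(1-e^{-\lambda s})\,\Lambda(ds)\ge\frac\beta{25}(\lambda^\alpha-2\lambda)\ge\frac{\beta\lambda^\alpha}{50}.$$

Markov's inequality yields

$$\mathbf{Pr}\left[\sum_iS_i<s_*\right]\le\exp\left(\lambda s_*-\frac{k\beta\lambda^\alpha}{50}\right)\le e^{-2L}\le\frac\delta2 .$$

Combine the observations and apply Lemma 6. The total probability of failure is at most $\delta$. The number of examples is $2k$, and

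$$\frac L{\lambda^\alpha}=\frac{20^\alpha(d+L)^\alpha L^{1-\alpha}}{\epsilon}.\qquad\square$$

## 4. Halfspaces and rotation-invariant distributions

In this section $n\ge2$, and $D$ is a rotation-invariant distribution on $\mathbf R^n\setminus\{0\}$. Examples are the standard Gaussian and the uniform distribution on a ball. A *halfspace* is a classifier $x\mapsto\mathbf 1[w\cdot x\ge0]$, which we identify with its unit normal $w$. If $t=w\cdot w'$, then

$$\rho(w,w')=\frac{\arccos t}{\pi}=\frac12-\frac{\arcsin t}\pi .$$

**Theorem 8.** *Every class $F$ of halfspaces is $(2,1/8)$-round. Consequently, with $d=d_{\epsilon/16}$,*

$$m_Q(\epsilon,\delta)=O\left(\frac{\sqrt{dL}+L}\epsilon\right).$$

**Proof:** Let $\sigma=\|w-w'\|/2=\sqrt{(1-t)/2}$. Then $\sigma^2$ is of negative type. Comparing a chord with its arc gives

$$\rho\le\sigma\le\frac\pi2\rho. \tag{7}$$

It remains to check the third condition.

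The numbers $\gamma_j=\binom{2j}j4^{-j}$ are decreasing. On $[-1,1]$ we have

$$\arcsin t=\sum_{j\ge0}b_jt^{2j+1},\quad b_j=\frac{\gamma_j}{2j+1},\qquad
\sqrt{1-t}=1-\sum_{k\ge1}c_kt^k,\quad c_k=\frac{\gamma_k}{2k-1}.$$

Thus $b_j\ge c_{2j+1}\ge c_{2j+2}$. In

$$K=\frac14+\frac{\arcsin t}\pi+\frac{(\arcsin t)^2}{\pi^2},$$

the coefficient of $t^{2j+1}$ is $b_j/\pi$. Since $b_0=1$, the coefficient of $t^{2j+2}$ is at least $b_j/\pi^2$. So for each $k\ge1$, the coefficient of $t^k$ is at least $c_k/\pi^2\ge c_k/(8\sqrt2)$.

It follows that $K+\sigma/8$ is a power series in $t$ with nonnegative coefficients, and hence is positive semidefinite. Therefore $1-K-\sigma/8$ is of negative type. Theorem 7 now gives the bound. □

The class of all halfspaces has doubling dimension $O(n)$ [9, Proposition 6], which gives the upper bound in (3). Halfspaces with at most $k$ nonzero weights form a union of $\binom nk$ classes of doubling dimension $O(k)$. At fixed confidence, they can therefore be learned from $O(\sqrt{k\log(en/k)}/\epsilon)$ quantum examples.

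We next show that the square root is nearly the right answer for each class of halfspaces separately.

**Lemma 9.** *Suppose a class of halfspaces contains an $r/2$-packing of size $N\ge2$ inside a ball of radius $r$. Then*

$$m_C\left(\frac r4,\frac1{100}\right)=\Omega\left(\frac{\ln N}r\right)
\quad\text{and}\quad
m_Q\left(\frac r4,\frac1{100}\right)=\Omega\left(\frac1r\sqrt{\frac{\ln N}{\ln n}}\right).$$

The proof is in Appendix A.

**Theorem 10.** *Let $F$ be any class of at least two halfspaces in $\mathbf R^n$, and let $d$ be its doubling dimension. With $\delta=1/100$,*

$$\sup_\epsilon\ \epsilon\,m_C(\epsilon,\delta)=\Theta(d),\qquad
\Omega\left(\sqrt{d/\ln n}\right)\le\sup_\epsilon\ \epsilon\,m_Q(\epsilon,\delta)\le O(\sqrt d).$$

**Proof:** We have $1\le d<\infty$, so the upper bounds follow from Lemma 2 and Theorem 8. By the definition of $d$, some ball of radius $r<2$ cannot be covered by fewer than $2^d$ balls of radius $r/2$. A maximal $r/2$-packing of this ball has at least $2^d$ members. Apply Lemma 9. □

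The factor $\sqrt{\ln n}$ cannot be removed. The $n$ coordinate halfspaces have doubling dimension $\log_2n$. Their distances are all equal, so Theorem 7 with large $p$ gives $m_Q=O(L/\epsilon)$.

## 5. Lower bounds

Our remaining lower bounds use only distances. For $z,z'\in\{0,1\}^n$, let $\Delta(z,z')$ be the fraction of coordinates in which they differ. An *$(n,p,b)$-cube at scale $\epsilon$* is a family $\{f_z:z\in\{0,1\}^n\}\subseteq F$ such that

- $\rho(f_z,f_{z'})\le b\epsilon\,\Delta(z,z')^{1/p}$ for all $z,z'$, and
- $\rho(f_z,f_{z'})>2\epsilon$ whenever $\Delta(z,z')\ge1/4$.

**Lemma 11.** *If $F$ contains an $(n,p,b)$-cube at scale $\epsilon$, and $b\epsilon\le1/2$, then*

$$m_Q(\epsilon,\delta)\ge\frac{(n+L)^{1/p}L^{1-1/p}}{72\,b\epsilon}.$$

**Proof:** Consider a successful learner that uses $m$ examples. Replace its hypothesis by the index $y$ of a nearest $f_y$, and let $P_z$ be the law of $y$ when the target is $f_z$. With probability at least $1-\delta$ we have $\rho(f_y,f_z)\le2\epsilon$, and hence $\Delta(y,z)<1/4$. Define

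$$J(z,z')=\sum_y\sqrt{P_z(y)P_{z'}(y)},\qquad u_y(z)=\sqrt{P_z(y)}\;\mathbf 1[\Delta(y,z)<1/4].$$

By the Cauchy–Schwarz inequality,

$$J(z,z')\le\sum_yu_y(z)u_y(z')+2\sqrt\delta .$$

In particular, if $\bar z$ is the complement of $z$, then

$$J(z,\bar z)\le2\sqrt\delta. \tag{8}$$

Now let $z$ be uniform, and obtain $z'$ by flipping each bit independently with probability $\eta\le1/2$. The hypercontractive inequality [21, Chapter 9] states that

$$\mathbf E[u(z)u(z')]\le\|u\|_{2-2\eta}^2$$

for every real function $u$. By Hoeffding's inequality, the support of $u_y$ has measure at most $e^{-n/8}$. Hölder's inequality then gives

$$\|u_y\|_{2-2\eta}^2\le(e^{-n/8})^{\eta/(1-\eta)}\|u_y\|_2^2\le e^{-\eta n/8}\|u_y\|_2^2 .$$

Since $\sum_y\|u_y\|_2^2\le1$, we obtain

$$\mathbf E\,J(z,z')\le e^{-\eta n/8}+2\sqrt\delta. \tag{9}$$

On the other hand, concavity gives $\mathbf E\,\rho(f_z,f_{z'})\le b\epsilon\eta^\alpha$, where $\alpha=1/p$. Lemma 3, (4) and Jensen's inequality imply

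$$\mathbf E\,J(z,z')\ge(1-b\epsilon\eta^\alpha)^m\ge e^{-2mb\epsilon\eta^\alpha}.$$

If $n\ge8L$, take $\eta=4L/n$. The right side of (9) is then $3e^{-L/2}\le e^{-L/4}$, so

$$m\ge\frac L{8b\epsilon}\left(\frac n{4L}\right)^\alpha\ge\frac{(n+L)^\alpha L^{1-\alpha}}{36\,b\epsilon}.$$

If $n<8L$, then (8) and Lemma 3 give $e^{-2mb\epsilon}\le e^{-L/4}$. Thus $m\ge L/(8b\epsilon)$, which suffices because $(n+L)^\alpha L^{1-\alpha}\le9L$. □

### 5.1. A tight lower bound using parities

**Theorem 12.** *Let $p\ge1$, let $d$ be a positive integer, and let $\epsilon\le1/18$. There are $F$ and $D$, with doubling dimension at most $d$ and roundness at least $p$, such that for all $\delta\le1/100$,*

$$m_Q(\epsilon,\delta)=\Theta\left(\frac{(d+L)^{1/p}L^{1-1/p}}\epsilon\right)
\quad\text{and}\quad
m_C(\epsilon,\delta)=\Theta\left(\frac{d+L}\epsilon\right).$$

**Proof:** Let $X=\{0,1\}^d$, and let $F$ consist of the parities $f_z(x)=z\cdot x\bmod2$. Since $|F|=2^d$, the doubling dimension is at most $d$.

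If $p=1$, give each unit vector mass $9\epsilon/d$. If $p>1$, let $\nu_s$ be the law under which the bits are independent and each equals 1 with probability $(1-e^{-s})/2$. For $x\ne0$, put

$$D(x)=\frac{18\epsilon}{d^\alpha}\int_0^\infty\nu_s(x)\,\Lambda(ds).$$

Since $\nu_s(x\ne0)\le1-e^{-sd}$, equation (6) shows that these masses sum to at most $18\epsilon\le1$. In both cases, put the remaining mass on $x=0$.

Under $\nu_s$, a parity of $k$ bits equals 1 with probability $(1-e^{-sk})/2$. Hence, in both cases,

$$\rho(f_z,f_{z'})=9\epsilon\,\Delta(z,z')^{1/p}.$$

So $\rho^p$ is of negative type, and $F$ is a $(d,p,9)$-cube at scale $\epsilon$. Theorem 7 and Lemma 11 give the quantum bounds.

For the classical lower bound, choose $z$ uniformly. An example with $x=0$ reveals nothing, and any other example reveals at most one bit. A successful learner locates $z$ in a set of measure at most $e^{-d/8}$. Fano's inequality therefore gives

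$$18\epsilon m\ln2\ge0.99\,d/8-\ln2 .$$

Together with $m_C\ge m_Q=\Omega(L/\epsilon)$, this matches Lemma 2. □

### 5.2. Halfspaces and other smooth classes

**Theorem 13.** *Let $F$ be the class of all halfspaces in the setting of Section 4. For $\epsilon\le1/14$,*

$$m_Q(\epsilon,\delta)=\Theta\left(\frac{\sqrt{nL}+L}\epsilon\right).$$

**Proof:** Only the lower bound remains. For $z\in\{0,1\}^{n-1}$, let $w_z$ have coordinates $7\epsilon(-1)^{z_i}/\sqrt{n-1}$ for $i<n$, and last coordinate $\sqrt{1-49\epsilon^2}$. Then $\sigma(w_z,w_{z'})=7\epsilon\sqrt{\Delta(z,z')}$. By (7), and because $7/\pi>2$, this is an $(n-1,2,7)$-cube at scale $\epsilon$. Apply Lemma 11. □

Say that $(F,D)$ has *$n$ smooth parameters* if there are a norm $\|\cdot\|$ on $\mathbf R^n$, and a map $v\mapsto f_v$ from a neighborhood of $0$ into $F$, such that

$$\rho(f_u,f_v)/\|u-v\|\to1\qquad\text{as distinct }u,v\to0 .$$

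**Theorem 14.** *If $(F,D)$ has $n$ smooth parameters, there is an $\epsilon_0>0$, depending on $F$ and $D$, such that for $\epsilon\le\epsilon_0$,*

$$m_Q(\epsilon,\delta)=\Omega\left(\frac{\sqrt{nL}+L}\epsilon\right).$$

**Proof:** The kernel $\|u-v\|=\lim_{t\downarrow0}\rho(f_{tu},f_{tv})/t$ is of negative type. A finite-dimensional normed space with this property embeds isometrically in $L_1$ [7]. Every $n$-dimensional subspace of $L_1$ has a subspace of dimension $k=\Omega(n)$, with $k\ge1$, on which $\|v\|_2\le\|v\|\le2\|v\|_2$ in suitable coordinates [13].

In these coordinates, take $v_z=9\epsilon z/\sqrt k$ for $z\in\{0,1\}^k$. When $\epsilon$ is small, $\rho$ is within a factor of two of the norm on these points. Hence

$$\tfrac92\epsilon\sqrt{\Delta(z,z')}\le\rho(f_{v_z},f_{v_{z'}})\le36\epsilon\sqrt{\Delta(z,z')}.$$

This is a $(k,2,36)$-cube at scale $\epsilon$, and Lemma 11 applies. □

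### 5.3. Learning with an example oracle

Suppose the learner is given a unitary $U$ with $Ue_0=\psi_f$, where $e_0$ is a fixed unit vector orthogonal to the example space. It may call controlled versions of $U$ and $U^{-1}$, and it must succeed for every such $U$.

**Theorem 15.** *Let $\delta=1/100$. If $(F,D)$ is $(p,\beta)$-round with $p>1$, and $d=d_{\epsilon/16}$ is finite, then $O(\sqrt{(d+1)^{1/p}/(\beta\epsilon)})$ oracle calls suffice, where the constant depends on $p$. If $F$ contains an $(n,p,b)$-cube at scale $\epsilon$, then $\Omega(\sqrt{n^{1/p}/(b\epsilon)})$ calls are necessary.*

**Proof:** In Lemma 5, the event $S\ge s_*$ has the known probability

$$a=\frac{\beta s_*^{-\alpha}}{25\,\Gamma(1-\alpha)} .$$

Amplitude amplification [6] produces the state conditioned on this event with $O(1/\sqrt a)$ calls. Measuring it and applying Lemma 6 gives the upper bound.

For the lower bound, let $U_z=I-2v_zv_z^*$ with $v_z=(e_0-\psi_{f_z})/\sqrt2$. Then $U_ze_0=\psi_{f_z}$. Writing $\rho=\rho(f_z,f_{z'})$, we have $\langle v_z,v_{z'}\rangle=1-\rho/2$, so $\|U_z-U_{z'}\|\le2\sqrt\rho$. As in the hybrid argument of [4], the states after $q$ calls differ in norm by at most $2q\sqrt\rho$. By Lemma 3,

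$$J(z,z')\ge1-2q^2\rho .$$

The inequalities (8) and (9) used only the accuracy of the learner, so they still hold. Apply (9) with $\eta=8/n$ if $n\ge16$, and (8) otherwise. Either way, $q^2\ge n^{\alpha}/(40b\epsilon)$. □

For all halfspaces and $\epsilon\le1/14$, this gives $\Theta(n^{1/4}/\sqrt\epsilon)$ calls. The order of the upper bound in [15] is therefore optimal in this oracle model.

## 6. Average crowding and the VC-dimension

We now return to the question in [9] about crowding under a least favorable prior. In the quantum model, one such average determines the optimal error for every finite class. The proof applies the known near-optimality of the square-root measurement [3] at each domain point.

Let $F$ be finite. For a prior $\pi$ on $F$, let $B$ be the positive semidefinite matrix square root of

$$\left(\sqrt{\pi_f\pi_g}\,(1-\rho(f,g))^m\right)_{f,g\in F}.$$

The numbers $(B_{fg})^2$ form a probability distribution on pairs, and both of its marginals are $\pi$. Define

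$$\kappa_m=\max_\pi\sum_{f,g}(B_{fg})^2\rho(f,g).$$

Let $R_m$ be the minimax expected error of learning from $m$ quantum examples.

**Proposition 16.** *For every finite $F$ and every $D$,*

$$\kappa_m/2\le R_m\le\kappa_m\le\frac{2\,\mathrm{VC}(F)}{m+1}.$$

**Proof:** By the minimax theorem, $R_m$ is the largest Bayes risk over all priors. Fix $\pi$. After an isometry, the vectors $\sqrt{\pi_f}\,\psi_f^{\otimes m}$ are the columns of $B$. Measuring in the standard basis gives target $f$ and output $g$ with joint probability $(B_{fg})^2$. This proves $R_m\le\kappa_m$.

For the converse, fix $x\in X$, and let $T$ be the diagonal matrix with entries $(-1)^{f(x)}$. On Hermitian matrices, the form $[M,M']=\mathrm{tr}(MBM'B)$ is symmetric and positive semidefinite. The measurement above errs at $x$ with probability $e_x=(1-[T,T])/2$.

The prediction of any other learner at $x$ is described by a Hermitian $M$ with $\|M\|\le1$, and it errs with probability $(1-[M,T])/2$. Since $[M,M]\le\mathrm{tr}(B^2)=1$,

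$$[M,T]\le\frac{[M,M]+[T,T]}2\le1-e_x .$$

So that learner errs at $x$ with probability at least $e_x/2$. Averaging over $x$ gives $R_m\ge\kappa_m/2$.

Finally, the classical one-inclusion algorithm has expected error at most $\mathrm{VC}(F)/(m+1)$ [14]. Since $\kappa_m\le2R_m$, the last inequality follows. □

No function of the metric characterizes classical sample complexity up to a constant factor. Let $N=2^n\ge4$, and compare two classes:

- the $N$ singletons, under the uniform distribution on $N$ points;
- the $N$ parities, under the distribution that draws a uniform $x$ with probability $4/N$ and otherwise sets $x=0$.

In both classes all distances equal $2/N$. Identifying the target with fixed confidence takes $O(N)$ classical examples in the first class. By Fano's inequality, it takes $\Omega(N\log N)$ in the second.

## 7. Conclusion

With quantum examples, roundness determines the exponent of the doubling dimension in the worst-case sample complexity. Several questions remain.

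Theorem 7 is tight in the worst case and nearly tight for every class of halfspaces, but we do not claim that it is tight for every class. Proposition 16 applies to every finite class, but it requires a maximization over priors. A general characterization that is as easy to evaluate as (2) would be valuable.

Any such characterization must be sensitive to constant-factor changes of the metric. There are $e^{\Omega(n)}$ classifiers on $n$ equally likely points whose distances all lie in $[1/4,3/4]$. Their $m$-fold examples span a space of dimension at most $\binom{2n+m}m$, so identifying the target requires $m=\Omega(n)$. If the distances were all exactly $1/2$, a constant number of examples would suffice.

Our measurements use exact knowledge of $D$, and we have not implemented them efficiently. We also do not know whether (3) holds for all centered log-concave distributions, or what replaces (2) when no member of $F$ fits the labels.

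## A. Proof of Lemma 9

A learner with error at most $r/4$ identifies each member of the packing with probability at least $0.99$. Suppose it uses $m$ examples. Two members of the packing are at distance at most $2r$. As in (8), Lemma 3 gives $1-2mr\le2\sqrt{0.01}$. So, for either kind of example,

$$mr\ge0.4. \tag{10}$$

Let $w_0$ be the center of the ball. Write each member of the packing as

$$w=w_0\cos\theta_w+v_w\sin\theta_w,$$

where $v_w$ is a unit vector orthogonal to $w_0$ and $0\le\theta_w\le\pi\min\{r,1\}$.

*Classical examples.* Labels depend only on the direction of $x$, so we may assume that $D$ is the standard Gaussian. Choose the target uniformly from the packing.

First suppose $r\le1/4$, so that $\tan\theta_w\le4r$. Given $w_0\cdot x=a$, the label differs from that of $w_0$ with probability at most $e^{-a^2/(32r^2)}$. The binary entropy of $q$ is at most $2\sqrt q$ nats. Hence the entropy of the label given $x$ is at most

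$$\frac2{\sqrt{2\pi}}\int_{-\infty}^\infty e^{-a^2/(64r^2)}\,da\le12r.$$

If $r>1/4$, the same bound holds because the entropy is at most $\ln 2$. Fano's inequality gives $12mr\ge0.99\ln N-\ln2$. Together with (10), this shows that $\ln N=O(mr)$.

*Quantum examples.* Round each $\theta_w$ down to a multiple of $\pi/(200m)$. Some $N'\ge N/(200mr+1)$ members receive the same value $\theta$. Keep only these, and replace each by $w_0\cos\theta+v_w\sin\theta$.

Each classifier moves by at most $1/(200m)$, so its old and new $m$-example states have inner product at least $0.995$. By Lemma 3, the learner's measurement identifies each new state with probability at least $0.89$.

The Gram kernel of the new states is $\varphi(v_w\cdot v_{w'})$, where

$$\varphi(t)=\left(\frac12+\frac1\pi\arcsin(\cos^2\theta+t\sin^2\theta)\right)^m=\sum_{j\ge0}q_jt^j .$$

The $q_j$ are nonnegative and sum to 1. After an isometry, the states are therefore

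$$\Psi_w=\bigoplus_{j\ge0}\sqrt{q_j}\;v_w^{\otimes j}.$$

By (7), $1-\varphi(t)\le m\sin\theta\sqrt{(1-t)/2}$. Let $k=\lceil(20mr)^2\rceil$. Since $(1-1/k)^j\le1/e$ for $j\ge k$,

$$\sum_{j\ge k}q_j\le\frac{1-\varphi(1-1/k)}{1-1/e}\le\frac{\pi mr}{(1-1/e)\sqrt{2k}}\le0.18 .$$

Let $\Pi$ be the projection onto the symmetric tensors of order less than $k$ over $w_0^\perp$. Then $\|(I-\Pi)\Psi_w\|^2\le0.18$. The rank of $\Pi$ is the number of monomials of degree less than $k$ in $n-1$ variables, which is at most $n^{k-1}$.

If $M_w$ is the measurement operator for outcome $w$, then

$$0.89\le\|M_w^{1/2}\Psi_w\|^2\le2\|M_w^{1/2}\Pi\Psi_w\|^2+0.36\le2\,\mathrm{tr}(\Pi M_w)+0.36 .$$

Summing over $w$, and using $\sum_wM_w\preceq I$, gives $N'\le4n^{k-1}$. Thus

$$N\le4(200mr+1)\,n^{400(mr)^2}.$$

By (10) and $n\ge2$, this implies $\ln N=O((mr)^2\ln n)$, as required. □
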